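# The Optimal L1-NMF of a Sparse Random Matrix Consists of Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization in the component-wise L1 norm (L1-NMF) is NP-hard already for binary matrices and rank one, where its optimal factors need not be binary. We ask what its global minimizers are when the entries of the $m\times n$ input are independent Bernoulli variables of parameter $p<1/2$. Our first contribution is a sharp inequality for the scalar L1 regression subproblem: the best basis vector is constant on an explicit odd number $k$ of coordinates and zero elsewhere. Our second contribution is an exact description of the minimizers, with high probability. For rectangular matrices and all ranks up to a constant fraction of $\min(m,n)$, every component is the majority vote of $k$ rows (or columns, if $m>n$). In rank one this holds for every aspect ratio. As $p\to1/2$, the number $k$ diverges and the density of the other factor tends to $27.03\%$. Our third contribution shows that this structure is fragile: if the zeros are downweighted by a factor $\lambda<1/2$, no optimal rank-one factorization of a sufficiently sparse square random matrix is binary.

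## 1. Introduction

For $X\in\mathbb R_+^{m\times n}$ and a rank $r$, L1-NMF is the problem
$$\min_{W\in\mathbb R_+^{m\times r},\;H\in\mathbb R_+^{r\times n}}\ \|X-WH\|_1=\sum_{i,j}|X-WH|_{ij}.\tag{1.1}$$

Seraghiti, Dubrulle, Vandaele and Gillis [1] make two observations about binary inputs. First, they exhibit a $4\times5$ matrix on which a rank-one solution with entries $\sqrt{3/2}$, $1$ and $\sqrt{2/3}$ beats every binary solution. Second, they regress a Bernoulli($p$) column on an independent Bernoulli($p$) basis vector, and show that for $p<1/2$ the optimal coefficient vanishes with probability tending to one. They point out that actual factors adapt to the data, so that this computation only gives intuition about sparsity.

We remove the independence assumption. *What is the optimal L1-NMF of a Bernoulli matrix? Is it binary, and how sparse is it?*

Fix $p\in(0,1/2)$, and put $q=1-p$, $d=1-2p$ and $\rho=q/p$. Let $S_k$ be a sum of $k$ independent signs, each equal to $+1$ with probability $p$. With $y^+=\max(y,0)$, define
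$$\mu_k=\mathbb E S_k^+,\qquad \mu=\max_{k\ge1}\mu_k,\qquad K=\{k:\mu_k=\mu\},\qquad \bar k=\max K .$$
We will see that $K$ consists of one odd integer or two consecutive odd integers.

For a set $I$ of rows of $X$ with $|I|\in K$, the *majority matrix* of $I$ is $M_I=\mathbf 1_Ih^\top$, where $h_j\in\{0,1\}$ is the majority of $(X_{ij})_{i\in I}$. Majority matrices of sets of columns are defined by transposition. By symmetry we may assume $m\le n$.

**Theorem 1.1.** *Let $X\in\{0,1\}^{m\times n}$ have independent Bernoulli($p$) entries, where $\bar k\le m\le n$ and $n\to\infty$. With probability tending to one, the following hold simultaneously for all $1\le r\le m/\bar k$.*

*(a) The optimal value of (1.1) is $\|X\|_1-(\mu+o(1))rn$, uniformly in $r$.*

*(b) If $r=1$, every optimal $WH$ is the majority matrix of a set of rows or of a set of columns.*

*(c) If $\limsup m/n<1$, every optimal $(W,H)$ satisfies $W_{:,t}H_{t,:}=M_{I_t}$ for $t=1,\dots,r$, where $I_1,\dots,I_r$ are disjoint sets of rows with sizes in $K$.*

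The equalities in (b) and (c) are exact. Optimization thus breaks the symmetry between the two factors. A column of $W$ has a bounded number $k$ of nonzero entries, whereas a row of $H$ has positive density $\mathbb P(S_k>0)+o(1)$.

| $p$ | $k$ | $\mu$ | density of $H$ |
|---|---|---|---|
| $<1/3$ | 1 | $p$ | $p$ |
| $0.35$ | 3 | $0.3675$ | $0.282$ |
| $0.375$ | 5 | $0.4285$ | $0.275$ |
| $0.4$ | 9 | $0.5235$ | $0.267$ |
| $\to1/2$ | $\approx0.375/d^2$ | $\approx0.101/d$ | $0.2703$ |

By (b), enumerating the $O(n^{\bar k})$ majority matrices solves the NP-hard rank-one problem exactly, in polynomial time for fixed $p$, with probability tending to one.

**Outline and Contributions.** Section 2 discusses earlier work, and Section 3 studies $K$ and $\mu$. The next three sections contain our contributions.

1. In Section 4, we find all basis vectors that maximize the expected gain of the scalar least absolute deviation (LAD) subproblem (Theorem 4.3).
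2. In Section 5, we prove Theorem 1.1.
3. In Section 6, we show that part (b) fails for the weighted model wL1-NMF of [1] (Theorem 6.1).

## 2. L1-NMF of binary and random data: previous works

Gillis and Vavasis [2] proved that a $\{\pm1\}$-matrix has an optimal rank-one L1 approximation with entries in $\{\pm1\}$. Their proof rescales level sets of one factor and rescales the matching level sets of the other inversely. We borrow this move in Lemma 4.2. Their second move changes signs and is not available under nonnegativity.

Moutier, Vandaele and Gillis [3] obtained binary rank-one optima for a symmetric variant in which the factor is confined to $[0,1]$. Without such a bound, the example of [1] shows that binary optima need not exist. The closest work to ours is [1], which also proves that rank-one L1-NMF is NP-hard.

Approximation algorithms for the unconstrained problem [4, 5] control the error up to a multiplicative factor. Such guarantees do not identify the minimizers here: by Theorem 1.1(a), the zero matrix is within a factor $1+o(1)$ of the optimum of (1.1) when $r=o(m)$. Analyses of random instances usually concern a planted low-rank matrix [6, 7], or submatrices of prescribed shape with a large average [8, 9]. In our problem nothing is planted, and both the shape and the real weights are optimized. We are not aware of an earlier description of the global minimizers in this setting.

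Theorem 4.3 resembles Csóka's conjecture that equal weights on a subset maximize a tail probability of a weighted Bernoulli sum [10, 11]. Our functional is different, and we use no result on that conjecture. The equation giving the constant $27.03\%$ is the one behind Kelley's 27% rule in test analysis [12].

## 3. The best size of a majority

We use two elementary facts. Reversing all signs shows that $\mathbb P(S_k=s\mid |S_k|=s)=1/(1+\rho^s)$ for $s>0$, so
$$\mu_k=\mathbb E\frac{|S_k|}{1+\rho^{|S_k|}}.\tag{3.1}$$
Also, if $\Delta^2f$ denotes the second forward difference of $f$, then
$$\frac{\partial^2}{\partial p^2}\mathbb Ef(\mathrm{Bin}(k,p))=k(k-1)\,\mathbb E\,\Delta^2f(\mathrm{Bin}(k-2,p)).\tag{3.2}$$
In particular, $\mathbb Ef(\mathrm{Bin}(k,p))/p$ is nondecreasing in $p$ when $f$ is convex and $f(0)=0$.

Let $\Phi$ be the standard normal distribution function, and let $Q=1-\Phi$.

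**Proposition 3.1.** *The set $K$ consists of one odd integer or two consecutive odd integers. It is $\{1\}$ for $p<1/3$, and $\{3\}$ for $1/3<p<1-\sqrt{2/5}$. As $p\to1/2$ with $k\in K$,*
$$d\sqrt k\to z\approx0.6120,\qquad \mathbb P(S_k>0)\to Q(z)\approx0.2703,$$
*where $z$ is the unique positive solution of $\Phi'(z)=2zQ(z)$.*

*Proof.* We have $\mu_{k+1}-\mu_k=p\,\mathbb P(S_k=0)-d\,\mathbb P(S_k>0)$. This is negative for odd $k$, so no even number is optimal. Since $\mathbb P(S_{2j-1}>0)=\mathbb P(S_{2j}>0)+\frac12\mathbb P(S_{2j}=0)$, the difference $\mu_{2j+1}-\mu_{2j-1}$ has the sign of $1-2d-4dR_j$, where
$$R_j=\frac{\mathbb P(S_{2j}>0)}{\mathbb P(S_{2j}=0)}=\sum_{i=1}^j\rho^{-i}\binom{2j}{j+i}\Big/\binom{2j}{j}.$$
The sequence $R_j$ increases strictly to $p/d$, so $1-2d-4dR_j$ decreases strictly to $-1$. This proves the first claim. The second follows from $\mu_1=p$, $\mu_3=3p^2$ and $\mu_5=5p^3(2-p)$.

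If $d\to0$ and $d\sqrt k\to t>0$, the central limit theorem, with bounded second moments, gives $d\mu_k\to t(\Phi'(t)-tQ(t))$. The bounds $d\mu_k\le d\sqrt k$ and $d\mu_k\le\mathbb Ee^{dS_k}\le e^{-kd^2/2}$ keep $d\sqrt k$ away from $0$ and $\infty$ for $k\in K$. The limit function has derivative $\Phi'(t)-2tQ(t)$. This changes sign exactly once, because $tQ(t)/\Phi'(t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$ increases from $0$ to $1$. ∎

**Lemma 3.2.** *(a) $\mu\le0.15/d$.*

*(b) If $d\le1/4$, then $d\mu\ge0.1011-0.037d^2>0.098$.*

*(c) Every integer $s\ge0$ satisfies $s<\mu(1+2\rho+\rho^s)$.*

*Proof.* Write $\rho=e^{2\kappa}$, where $\kappa=\operatorname{artanh}d\ge d+d^3/3$. The tangents of $e^t$ at $1.25$ and at $1.603$ give, for $t\ge0$,
$$1+e^t\ge3.4\,t,\qquad 3+e^t\ge4.967\,t.\tag{3.3}$$
Part (a) follows from (3.1) and the first inequality.

(b) Choose $k=2j+1$ with $y:=kd^2/2\in[\frac3{16}-d^2,\frac3{16}]$. Then $y\ge1/8$ and $j\ge1$. Let $c_j=4^{-j}\binom{2j}j$.

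We have $\mu_k=(\mathbb E|S_k|-kd)/2$, where $\mathbb E|S_k|$ is an even function of $d$ that equals $kc_j$ at $d=0$. By (3.2), the second derivative of $\mu_k$ in $d$ is $kjc_j(1-d^2)^{j-1}\ge kjc_j(1-(j-1)d^2)$. Integrating twice gives
$$\mu_k\ge\frac k2\Big[c_j\Big(1+jd^2-\frac{j(j-1)d^4}6\Big)-d\Big].$$
The sequence $c_j^2(j+\frac13)$ decreases to $1/\pi$. Hence, with $D=1+y-y^2/6$,
$$d\mu\ge y\Big[\frac{D-d^2/2}{\sqrt{\pi(y-d^2/6)}}-1\Big]\ge D\sqrt{y/\pi}-y.$$
The last step uses $D\ge6y$, which gives $(1-\frac{d^2}{2D})^2\ge1-\frac{d^2}{6y}$. The right-hand side is concave in $y\in[\frac18,\frac3{16}]$. It exceeds $0.0988$ at $\frac18$ and $0.1011$ at $\frac3{16}$, and linear interpolation gives (b).

(c) If $d\le1/4$, then (b) gives $\kappa\mu\ge(1+d^2/3)(0.1011-0.037d^2)>0.1008$. By (3.3), $\mu(3+\rho^s)\ge9.934\,\kappa\mu s>s$ for $s>0$.

If $d>1/4$, then $\mu\ge p$ gives
$$\mu(1+2\rho+\rho^s)\ge1+q(1+\rho^{s-1})\ge1+\tfrac58\big(1+(\tfrac53)^{s-1}\big)\qquad(s\ge1).$$
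The last expression exceeds $s$ for $s=1,2,3,4$, and its later increments exceed $1$. The case $s=0$ is trivial. ∎

## 4. Optimal basis vectors in scalar LAD subproblems

Approximating $x\in\{0,1\}$ by $z\ge0$ instead of by zero reduces the error by
$$\varphi(x,z)=x-|x-z|=2x\min(1,z)-z.$$
This *gain* is concave and $1$-Lipschitz in $z$, vanishes at $z=0$, and satisfies
$$\varphi(x,z)\le\min\{(2x-1)z,\ 2-z\}.\tag{4.1}$$

Let $x_1,x_2,\dots$ be independent Bernoulli($p$) variables, and let $\xi_i=2x_i-1$. Let $\ell^1_+$ be the cone of nonnegative summable sequences. For $w\in\ell^1_+$ and a penalty $\theta\in[-d/2,1]$, define
$$F_\theta(w,x,h)=\sum_i\big(\varphi(x_i,hw_i)-\theta hw_i\big),\qquad G_\theta(w,x)=\max_{h\ge0}F_\theta(w,x,h),$$
and $g_\theta(w)=\mathbb EG_\theta(w,x)$. Thus $g_0(w)$ is the expected gain of the LAD subproblem with basis vector $w$. The penalty will account for the interaction between rows and columns in Section 5. Note that $g_\theta$ is invariant under positive scaling of $w$, and that $g_0(\mathbf 1_I)=\mu_{|I|}$.

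For $w\ne0$, let $\hat h=\hat h(x)$ be the largest maximizer of $F_\theta(w,x,\cdot)$.

**Lemma 4.1.** *If $\|w\|_1=1$, then $\mathbb P(\hat h\ge t)\le e^{-d^2t/8}$. If moreover $w$ has at most $L$ nonzero entries, then $\hat h\le4L$. Consequently, $g_\theta(w)$ is bounded and Lipschitz in $(w,\theta)$ on $\{\|w\|_1=1\}$, with constants depending only on $p$.*

*Proof.* The left derivative of $F_\theta$ at $h=t>0$ is $2\sum_{i:w_i\le1/t}x_iw_i-(1+\theta)$. Therefore
$$\hat h\ge t\iff\sum_{i:\,w_i\le1/t}x_iw_i\ge\frac{1+\theta}2.\tag{4.2}$$
The threshold is at least $p+d/4\ge1/4$. The sum has mean at most $p$, and its squared weights add up to at most $1/t$. Hoeffding's inequality gives the first claim. For the second, the sum is at most $L/t$.

The last claim follows from $0\le G_\theta\le2\hat h$ and
$$G_\theta(w,x)-G_{\theta'}(w',x)\le\hat h\,(2\|w-w'\|_1+|\theta-\theta'|).\qquad∎$$

### 4.1. Equal weights are optimal

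By (4.2), $\hat h(x)\le h^*:=\hat h(1,1,\dots)$. Call the index $i$ *idle* if $0<w_i<1/h^*$. Let $w^0$ be obtained from $w$ by setting its idle entries to zero.

**Lemma 4.2.** *Let $0\le\theta<1$, and let $w$ maximize $g_\theta$ over $\mathbb R^N_+$ or over $\ell^1_+$, with value $v$.*

*(a) Every idle $i$ satisfies $\mathbb E[(\xi_i-\theta)\hat h]=0$. The vector $w^0$ is a finitely supported maximizer, and $\hat h$ is almost surely an optimal coefficient for $w^0$.*

*(b) In the case of $\mathbb R_+^N$, scale $w$ so that $h^*=1$. Then $w^0$ has $k\ge1$ entries equal to $1$. Suppose that it also has $l\ge1$ larger entries, with sum $b$. Let $S$ be the sum of the $\xi_i$ over the $k$ unit entries, and let $Y=S-\theta(k+b)$. Then $(1-\theta)k\ge(1+\theta)b$, and*
$$v\le\mathbb E\big[\big(S-\theta k-2(1+\theta)b+2pl\big)\mathbf 1_{Y\ge b}\big]+\min(v,pl)\,\mathbb P(|Y|<b).\tag{4.3}$$

*Proof.* (a) Keep the function $\hat h$ fixed. Then $\mathbb EF_\theta(w,x,\hat h)$ is linear in each $w_i\in[0,1/h^*]$, with slope $\mathbb E[(\xi_i-\theta)\hat h]$. At an idle index this slope vanishes, by maximality. Deleting all idle entries therefore leaves the value $v$ unchanged, which gives the remaining claims.

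(b) The point $h^*=1$ is a breakpoint of a piecewise linear function, so $k\ge1$. Let $\tau>1$ be the smallest of the $l$ large entries. The concave function $F_\theta(w^0,x,\cdot)$ has slope at most $Y+b$ at $0$, slope $Y-b$ on $(1/\tau,1)$, and negative slope beyond $1$. By (a), $h=1$ is optimal at $x=(1,\dots,1)$, which gives $(1-\theta)k\ge(1+\theta)b$.

These slopes allow us to choose an optimal $h(x)$ with $h=1$ if $Y\ge b$, with $h=0$ if $Y\le-b$, and with $h\le1/\tau$ if $|Y|<b$.

For $u$ close to $1$, replace the $k$ unit entries by $u$, and replace $h$ by $1/u$ on the event $Y\ge b$. The coordinates of $x$ at the large entries are independent of $Y$. The expectation of $F_\theta$ therefore becomes
$$\mathbb E\Big[\Big(S-\theta k+2pl-\frac{(1+\theta)b}u\Big)\mathbf 1_{Y\ge b}\Big]+u\,\mathbb E\big[(S-\theta k)h\mathbf 1_{|Y|<b}\big]+R,$$
where $R$ is the contribution of the large entries on $\{|Y|<b\}$ and does not depend on $u$. This expression is at most $v$, with equality at $u=1$. Differentiating gives
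$$\mathbb E\big[(S-\theta k)h\mathbf 1_{|Y|<b}\big]=-(1+\theta)b\,\mathbb P(Y\ge b).$$

Conditionally on $S$, the large entries contribute at most $v$ in expectation, because they form a feasible basis vector by themselves. They also contribute at most $pl$, because $\varphi(x_i,\cdot)\le x_i$. Hence $R\le\min(v,pl)\mathbb P(|Y|<b)$, and (4.3) follows. ∎

**Theorem 4.3.** *Every $w\in\ell^1_+$ satisfies $g_0(w)\le\mu$. Equality holds if and only if $w$ is a positive multiple of $\mathbf 1_I$ with $|I|\in K$.*

*Proof.* Let $N\ge\bar k$, and let $w$ maximize $g_0$ over $\mathbb R^N_+$. A maximizer exists by Lemma 4.1, and its value satisfies $v\ge\mu$.

Suppose that $l\ge1$ in Lemma 4.2, and put $\gamma=\min(v,pl)$. Then $2b-2pl>2ql\ge2\rho\gamma$. Conditioning (4.3) on $|S|$ gives $v\le\mathbb Ef(|S|)$, where
$$f(s)=\gamma\quad(s<b),\qquad f(s)=\frac{s-2\rho\gamma}{1+\rho^s}\quad(s\ge b).$$
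We claim that
$$f(s)\le\Big(1-\frac\gamma v\Big)\frac s{1+\rho^s}+\gamma,$$
with strict inequality for $s\ge b$. For $s<b$ this is clear. For $s\ge b$, the strict inequality rearranges to $s<v(1+2\rho+\rho^s)$, which follows from Lemma 3.2(c).

Since $k\ge b$, the event $|S|\ge b$ has positive probability. Taking expectations and using (3.1),
$$v<(1-\gamma/v)\mu_k+\gamma\le v,$$
a contradiction.

Thus $w^0$ is the indicator of $k$ coordinates, so $v=\mu$ and $k\in K$. As $k$ is odd, the optimal coefficient for $w^0$ is unique, and $\hat h=\mathbf 1_{S>0}$ almost surely. An idle index $i$ would then satisfy $\mathbb E[\xi_i\hat h]=-d\,\mathbb P(S>0)<0$, contrary to Lemma 4.2(a). Hence $w=w^0$.

The inequality extends to $\ell^1_+$ by continuity. If $w\in\ell^1_+$ attains $\mu$, then $w^0$ is a finitely supported maximizer, hence a multiple of some $\mathbf 1_I$ with $|I|\in K$. The previous paragraph again excludes idle indices. ∎

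**Corollary 4.4.** *If $\|w^{(n)}\|_1=1$ and $g_0(w^{(n)})\to\mu$, then the $\ell^1$ distance from $w^{(n)}$ to $\{\mathbf 1_I/|I|:|I|\in K\}$ tends to zero.*

*Proof.* Write $w=w'+w''$, where $w''$ collects the entries that are at most $\varepsilon$. The variance of $\langle\xi,w''\rangle$ is at most $\varepsilon$. By (4.1), Theorem 4.3, Lemma 4.1 and the Cauchy–Schwarz inequality,
$$g_0(w)\le g_0(w')+\mathbb E[\hat h\langle\xi,w''\rangle]\le\mu-d\|w''\|_1\mathbb E\hat h+O(\sqrt\varepsilon).$$
Since $\mathbb E\hat h\ge g_0(w)$, we get $\limsup\|w''\|_1=O(\sqrt\varepsilon)$ along the sequence, while $w'$ has fewer than $1/\varepsilon$ nonzero entries. After sorting the entries, the sequence is therefore relatively compact in $\ell^1$. Its limit points maximize $g_0$, and Theorem 4.3 identifies them. ∎

### 4.2. Rows and columns cannot be combined

A rank-one matrix can fit a few rows and a few columns at the same time. It then has the block form $\left(\begin{smallmatrix}t&1\\1&1/t\end{smallmatrix}\right)$, as in the example of [1]. On a square Bernoulli matrix, this shape is a serious competitor. With one row and one column it gains about $2p(1-\sqrt d)n$, which at $p=3/8$ is $0.375n$, against $\mu n\approx0.428n$. The next inequality will exclude all such solutions.

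Let $\bar g(\theta)$ be the supremum of $g_\theta(w)$ over finitely supported $w$.

**Proposition 4.5.** $\displaystyle\max_{d\le\theta\le1}\big(\bar g(\theta)+\bar g(d/\theta)\big)<\mu$.

*Proof.* On $[0,1]$, the function $\bar g$ is convex and nonincreasing, with $\bar g(0)=\mu$ and $\bar g(1)=0$. Thus $0\le\bar g(\theta)\le(1-\theta)\mu$, and $\bar g$ is continuous on $[d,1]$. We first establish two further bounds.

**Small penalties.** Obtain $x'$ from $x$ by keeping each one independently with probability $1/(1+\theta)$. Then $F_\theta(w,x,h)=(1+\theta)\mathbb E[F_0(w,x',h)\mid x]$. Theorem 4.3 and Lemma 3.2(a), applied with parameter $p/(1+\theta)$, give
$$\bar g(\theta)\le\frac{0.15(1+\theta)^2}{d+\theta}.\tag{4.4}$$

**The penalty $1/3$.** We show that $\bar g(1/3)\le2p/3$. Let $V_k$ be a sum of $k$ independent steps equal to $1$ or $-2$ with equal probabilities. Comparing $p$ with $1/2$ by (3.2), we have for $c\ge0$
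$$\mathbb E(S_k-k/3-c)^+\le\tfrac{4p}3\,\mathbb E(V_k-3c/2)^+.\tag{4.5}$$
We claim that
$$\mathbb EV_k^+\le\tfrac12,\qquad\mathbb E(V_k-5/2)^+\le\tfrac14.\tag{4.6}$$
Use $y^+\le e^{sy-1}/s$. With $s=0.48$ we have $e^s+e^{-2s}<2$, so the second expectation is at most $e^{-2.2}/0.48<1/4$. With $s=1/3$, the first is at most $(3/e)\,0.955^k$, which is below $1/2$ for $k\ge18$. For $k=1,\dots,17$, the numbers $2^k\mathbb EV_k^+=\sum_i\binom ki(k-3i)^+$ are
$$1,\,2,\,3,\,8,\,15,\,24,\,56,\,104,\,171,\,380,\,704,\,1176,\,2548,\,4718,\,7965,\,16992,\,31467,$$
and each is at most $2^{k-1}$. This proves (4.6).

Now apply Lemma 4.2 with $\theta=1/3$ to a maximizer over $\mathbb R_+^N$. If $w^0$ has no large entry, then $v=\mathbb E(S_k-k/3)^+\le2p/3$. Otherwise $k\ge2b$, so $S\le0$ implies $Y\le-b$, and $\mathbb P(|Y|<b)\le1/2$. Moreover, $\frac83b-2pl\ge\frac53$. Then (4.3), (4.5) and (4.6) give $v\le p/3+v/2$. In both cases $v\le2p/3$.

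By convexity, it follows that
$$\bar g(\theta)\le\mu-(3\mu-2p)\theta\quad(\theta\le\tfrac13),\qquad\bar g(\theta)\le p(1-\theta)\quad(\theta\ge\tfrac13).$$

**Combining the bounds.** Let $\theta\le\theta'\le1$ with $\theta\theta'=d$. Put $\sigma=\sqrt d$ and $T=\bar g(\theta)+\bar g(\theta')$. If $d>1/4$, then $T\le2(1-\sigma)\mu<\mu$. If $d\le1/4$, then $d\mu>0.098$, and there are four cases.

- If $\theta\ge1/3$, then $dT\le2dp(1-\sigma)=(\sigma(1-\sigma))^2(1+\sigma)\le3/32<d\mu$.
- If $\theta\le1/3\le\theta'$, then $T\le\mu+p-2\sqrt{dp(3\mu-2p)}$. This is less than $\mu$ because $12d\mu>9/8\ge p(1+8d)$.
- If $\theta'\le1/3$ and $\sigma\ge1/5$, then $T\le2\mu-2\sigma(3\mu-2p)$. This is less than $\mu$ provided that $0.098(6\sigma-1)>2\sigma^3$. That inequality holds at $1/5$ and at $1/3$, hence between them by concavity.
- If $\theta'\le1/3$ and $\sigma<1/5$, then $\theta\ge3d$, and (4.4) gives $dT\le0.075\,(1.12)^2<0.098$. ∎

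## 5. L1-NMF of a Bernoulli matrix

Let $A_{ij}=2X_{ij}-1$. Problem (1.1) amounts to maximizing the gain
$$\Gamma(Z)=\|X\|_1-\|X-Z\|_1=\sum_{i,j}\varphi(X_{ij},Z_{ij}),\qquad Z=WH.$$
By concavity of $\varphi$, for $Z\ge0$ and $0\le Y\le Y'$ entrywise,
$$\Gamma(Y'+Z)-\Gamma(Y')\le\Gamma(Y+Z)-\Gamma(Y)\le\Gamma(Z).\tag{5.1}$$

Put $L=\lfloor n^{1/4}\rfloor$. Call $X$ *typical* if it has the following properties, and if $X^\top$ satisfies (T1) and (T2) with $m\,g_\theta(w)$ in place of $n\,g_\theta(w)$.

- **(T1)** For every $w\ge0$ with at most $L$ nonzero entries and every $\theta\in[-d/2,1]$, we have $\sum_jG_\theta(w,X_{:,j})\le n\,g_\theta(w)+n^{0.9}$.
- **(T2)** On every set of at most $2\bar k$ rows, the number of columns showing any given pattern is within $n^{0.9}$ of its mean.
- **(T3)** For all $|I|,|J|\le L$, we have $\sum_{I\times J}(A_{ij}+d)\le n^{-0.1}L^2$.

**Lemma 5.1.** *The matrix $X$ is typical with probability tending to one.*

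*Proof.* In (T1), normalize $\|w\|_1=1$. The summands lie in $[0,2L]$, and they are $O(L)$-Lipschitz in $(w,\theta)$ by the proof of Lemma 4.1. It therefore suffices to prove the bound with error $n^{0.9}/2$ on an $n^{-2}$-net. In total, $\exp(O(L\log n))$ inequalities remain. By Hoeffding's inequality, each fails with probability $\exp(-\Omega(n^{0.3}))$. ∎

From now on $X$ is typical, and the argument is deterministic. By (T2), a majority matrix of rows has gain $\mu n+o(n)$, and a majority matrix of columns has gain $\mu m+o(n)$.

### 5.1. Near-optimal rank-one solutions

**Lemma 5.2.** *Consider typical matrices with $n\to\infty$, and nonnegative $w,h$ with $\Gamma(wh^\top)\ge(\mu-o(1))n$. Then $\Gamma(wh^\top)=(\mu+o(1))n$. Moreover, every subsequence has a further subsequence on which one of the following holds:*

*(i) $w/\|w\|_1$ is within $o(1)$ in $\ell^1$ of a vector $\mathbf 1_I/|I|$ with $|I|\in K$;*

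*(ii) $m/n\to1$, and the same is true of $h/\|h\|_1$.*

*Proof.* Let $I=\{i:w_i>\|w\|_1/L\}$ and $J=\{j:h_j>\|h\|_1/L\}$. Both sets have fewer than $L$ elements. Number the blocks $I\times J$, $I\times J^c$, $I^c\times J$, $I^c\times J^c$ from $0$ to $3$. Let $\beta_s$ be the sum of the entries of $wh^\top$ on block $s$, and let $\Gamma_s$ be its gain there. Put $\beta=\sum_s\beta_s$. Since the matrix has rank one,
$$\beta_0\beta_3=\beta_1\beta_2,\qquad\text{so}\qquad\beta_0+d\beta_3\ge2\sqrt{d\beta_1\beta_2}.\tag{5.2}$$

The restriction of $w/\|w\|_1$ to $I^c$ is a convex combination of vectors $\mathbf 1_U/L$ with $|U|\le L$, and likewise for $h$. Hence (4.1) and (T3) give
$$\Gamma_0\le2L^2-\beta_0,\qquad\Gamma_3\le-d\beta_3+n^{-0.1}\beta.$$
For all $\theta,\theta'\in[-d/2,1]$, property (T1) and $G_\theta\ge0$ give
$$\Gamma_1\le n\,g_\theta(w_I)+\theta\beta_1+n^{0.9},\qquad\Gamma_2\le m\,g_{\theta'}(h_J)+\theta'\beta_2+n^{0.9}.\tag{5.3}$$
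Taking $\theta=\theta'=-d/2$ and using Lemma 4.1 yields $0\le\Gamma\le O(n)-(d/2-n^{-0.1})\beta$. Thus $\beta=O(n)$, and
$$\Gamma\le\Gamma_1+\Gamma_2-\beta_0-d\beta_3+o(n).\tag{5.4}$$

Suppose that $d\beta_1<\beta_2$ and $d\beta_2<\beta_1$. Take $\theta=\sqrt{d\beta_2/\beta_1}\in(d,1)$ and $\theta'=d/\theta$, so that $\theta\beta_1+\theta'\beta_2=2\sqrt{d\beta_1\beta_2}$. Then (5.2)–(5.4) give $\Gamma\le n(\bar g(\theta)+\bar g(\theta'))+o(n)$. By Proposition 4.5, this is impossible for large $n$.

Suppose that $\beta_2\le d\beta_1$. By (4.1) and (5.2), $\Gamma_2\le\beta_2\le(\beta_0+d\beta_3)/2$. Hence
$$\Gamma\le\Gamma_1-\tfrac d2\beta_3+o(n)\le n\,g_0(w_I)-\tfrac d2\beta_3+o(n).$$
By Theorem 4.3, we obtain $\Gamma=(\mu+o(1))n$, $g_0(w_I)\to\mu$ and $\beta_3=o(n)$. Also $\beta_1\ge\Gamma_1\ge(\mu-o(1))n$, so $\|w_{I^c}\|_1/\|w_I\|_1=\beta_3/\beta_1\to0$. Corollary 4.4 now gives (i).

If $\beta_1\le d\beta_2$, the symmetric argument gives $\Gamma\le m\,g_0(h_J)-\frac d2\beta_3+o(n)$, and (ii) follows. ∎

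### 5.2. Majority matrices are sharp optima

**Lemma 5.3.** *There are $\varepsilon_0,c>0$, depending only on $p$, such that the following holds for large $n$. Let $|I|=k\in K$, and let $w=\mathbf 1_I+\Delta\ge0$, where $\sum_{i\in I}\Delta_i=0$ and $\|\Delta\|_1\le\varepsilon_0$. Then, for every $h\ge0$,*
$$\Gamma(wh^\top)\le\Gamma(M_I)-c\,\|wh^\top-M_I\|_1.$$

*Proof.* Put $\varepsilon=\|\Delta\|_1$, and assume $\varepsilon\le1/(4k)$. Let $s_j=\sum_{i\in I}A_{ij}$. This is an odd integer, and $\Gamma(M_I)=\sum_js_j^+$.

If $s_j<0$, then by (4.1) the gain in column $j$ is at most $h_j(s_j+\varepsilon)\le-h_j/2$.

If $s_j>0$, let $P_j=\{i\in I:X_{ij}=1\}$ and $e_j=\sum_{i\in P_j}|h_jw_i-1|$. Define $y^j\in[-1,1]^m$ by
$$y^j_i=\frac{k-|P_j|}{|P_j|}\quad(i\in P_j),\qquad y_i^j=A_{ij}\quad(i\notin P_j).$$
Then $\sum_{i\in I}y^j_i=0$, and $1-y^j_i=s_j/|P_j|\ge1/k$ on $P_j$. For $y\in[0,1]$ we have $\varphi(1,z)\le1+y(z-1)-(1-y)|z-1|$. Use this on $P_j$, and (4.1) elsewhere. The gain in column $j$ is then at most
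$$s_j+h_j\langle y^j,\Delta\rangle-\frac{e_j}k\ \le\ s_j+\langle y^j,\Delta\rangle+2\varepsilon^2-\frac{e_j}{2k}.$$
Here we used $|h_j-1|\le2(e_j+\varepsilon)$, which holds because $w_i\ge1/2$ on $P_j$.

We now sum over the columns. For $i\in I$, exchangeability and $\sum_{i\in I}y_i^j=0$ show that $y_i^j\mathbf 1_{s_j>0}$ has mean zero for a Bernoulli column. Hence $\sum_{j:s_j>0}y_i^j=o(n)$, by (T2). For $i\notin I$ the same sum equals $-d\,\mathbb P(S_k>0)n+o(n)\le-dp^kn+o(n)$, and $\Delta_i\ge0$. These estimates are uniform in $i$ and $I$.

There are $(p^k+o(1))n$ columns with $P_j=I$. In each of them $e_j\ge k|h_j-1|$, so
$$\|\Delta_I\|_1\le e_j+k|h_j-1|\le2e_j.$$
Let $E=\sum_{j:s_j>0}e_j$ and $c_0=p^k\min(d,\frac1{8k})$. Using half of the term $E/(2k)$ to control $\Delta_I$, we obtain
$$\Gamma(M_I)-\Gamma(wh^\top)\ge(c_0-2\varepsilon-o(1))\,\varepsilon n+\frac E{4k}+\frac12\sum_{j:s_j<0}h_j.$$
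On the other hand,
$$\|wh^\top-M_I\|_1\le\varepsilon n+(k+1)\Big(2E+2\varepsilon n+\sum_{j:s_j<0}h_j\Big).$$
The lemma follows by taking $\varepsilon_0\le c_0/4$ for each $k\in K$. ∎

### 5.3. Proof of Theorem 1.1

There is a constant $c>0$ with the following property. For large $n$, every nonnegative rank-one $Z$ with $\Gamma(Z)\ge(\mu-c)n$ has a majority matrix $M$, of rows or of columns, such that
$$\Gamma(Z)\le\Gamma(M)-c\|Z-M\|_1.\tag{5.5}$$
Indeed, otherwise there are counterexamples with $c\to0$ and $n\to\infty$. By Lemma 5.2, after passing to a subsequence and rescaling the factors, they satisfy the hypotheses of Lemma 5.3 or, with $m/n\to1$, of its transpose. This is a contradiction. Lemma 5.2 also shows that $\Gamma(Z)\le(\mu+o(1))n$ uniformly over nonnegative rank-one $Z$.

**Part (a).** By (5.1), $\Gamma(WH)\le r(\mu+o(1))n$. Conversely, the gain is additive over disjoint supports. The majority matrices of $r$ disjoint sets of $\bar k$ rows therefore have total gain $r(\mu+o(1))n$.

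**Part (b).** An optimal $Z$ satisfies (5.5), and also $\Gamma(Z)\ge\Gamma(M)$. Hence $Z=M$.

**Part (c).** Let $Z_t=W_{:,t}H_{t,:}$, and fix a small constant $\delta\in(0,c)$. Call $t$ *good* if $\Gamma(Z_t)\ge(\mu-\delta)n$.

Since $\limsup m/n<1$, majority matrices of columns have gain below $(\mu-\delta)n$ when $\delta$ is small. For each good $t$, (5.5) therefore holds with $M=M_{I_t}$ for a set $I_t$ of rows, and $\|Z_t-M_{I_t}\|_1\le2\delta n/c$.

Suppose that $s\ne t$ are good and that $i\in I_s\cap I_t$. At least $(p^{2\bar k}-o(1))n$ columns consist of ones on $I_s\cup I_t$. In row $i$ of these columns, $M_{I_s}+M_{I_t}$ equals $2$ and gains $0$, whereas each summand alone gains $1$. Since $\Gamma$ is $1$-Lipschitz in $\|\cdot\|_1$,
$$\Gamma(Z_s+Z_t)-\Gamma(Z_s)\le\big(\mu-2p^{2\bar k}+6\delta/c+o(1)\big)n<(\mu-\delta)n\tag{5.6}$$
when $\delta$ is small.

Let $P$ be a maximal set of good indices whose sets $I_t$ are pairwise disjoint. Add the components one at a time, beginning with those in $P$. Every other component either is not good or overlaps a member of $P$. By (5.1), (5.5) and (5.6),
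$$\Gamma(WH)\le\sum_{t\in P}\big(\Gamma(M_{I_t})-c\|Z_t-M_{I_t}\|_1\big)+(r-|P|)(\mu-\delta)n.$$
Since $r\bar k\le m$, we can extend $(I_t)_{t\in P}$ to $r$ disjoint sets with sizes in $K$. Their majority matrices form a feasible solution with gain
$$\sum_{t\in P}\Gamma(M_{I_t})+(r-|P|)(\mu-o(1))n.$$
Optimality forces $|P|=r$ and $Z_t=M_{I_t}$ for every $t$. ∎

## 6. Non-binary solutions of wL1-NMF

The model wL1-NMF of [1] multiplies the error at each zero of $X$ by a parameter $\lambda\in[0,1]$. For small $\lambda$ and $p$, the shape excluded in Section 4.2 beats every binary solution.

**Theorem 6.1.** *For every $\lambda\in(0,1/2)$ there is $p_0>0$ such that, for each $p\in(0,p_0)$, the following holds for some $c>0$. If $X$ is an $n\times n$ Bernoulli($p$) matrix, then with probability tending to one, the optimal rank-one wL1-NMF error is at least $cn$ below the error of every binary matrix of rank at most one.*

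*Proof.* Put $B_{ij}=(1+\lambda)X_{ij}-\lambda$. Its mean is $-d_\lambda$, where $d_\lambda=\lambda q-p$ is positive for small $p$. An entry $z\le1$ now gains $B_{ij}z$. Let $\nu_k$ be the expected positive part of a sum of $k$ independent copies of $B_{11}$.

By (3.2), $\nu_k/p$ is nondecreasing in $p$. It tends to $k(1-\lambda(k-1))^+$ as $p\to0$. At a fixed $p_1<\lambda/(1+\lambda)$, Hoeffding's inequality gives $\nu_k\to0$ as $k\to\infty$. Since $\nu_1/p=1$, the maximizers of $\nu_k$ are bounded uniformly over $p\le p_1$. The limit for $k=2$ is $2(1-\lambda)>1$. For small $p$, a maximizer $k$ therefore satisfies $k\ge2$ and $\lambda(k-1)<1$. Fix such $p$ and $k$.

**Binary solutions.** A binary solution is the indicator of a rectangle. If both of its sides exceed $L$, its gain is negative, by averaging (T3) over its $L\times L$ subrectangles. Otherwise, Hoeffding's inequality and a union bound over the shorter side show that its gain is at most $\nu_kn+o(n)$.

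**A better solution.** Let $I$ be the first $k-1$ rows, and let $j_0$ be the first column that vanishes on $I$. Let $U$ be the set of columns with a one in $I$, and let $V$ be the set of rows with a one in column $j_0$. With probability tending to one, $|U|\sim un$ and $|V|\sim pn$, where $u=1-q^{k-1}$. The entries in $V\times U$ are independent of these choices.

For $t\ge1$, put
$$w=t\mathbf 1_I+\mathbf 1_V,\qquad h=\mathbf 1_{\{j_0\}}+t^{-1}\mathbf 1_U.$$
The gain of $wh^\top$ is
$$(\nu_{k-1}+p+o(1))n-\lambda(k-1)t-(d_\lambda pu+o(1))\frac{n^2}t.$$
For the best $t$, which is of order $n$, this equals
$$\Big(\nu_{k-1}+p-2\sqrt{\lambda d_\lambda(k-1)pu}+o(1)\Big)n.$$

For $j\le k$, a sum of $j$ copies of $B_{11}$ is negative only when every term equals $-\lambda$. Thus $\nu_j=jp-\lambda j(q-q^j)$, and
$$\nu_{k-1}+p-\nu_k=\lambda\big((k-1)pq^{k-1}+qu\big)\ge2\lambda\sqrt{(k-1)pu\,q^k}.$$
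Finally, $\lambda q-\lambda q^k=\lambda qu\le\lambda(k-1)p<p$, so $\lambda q^k>d_\lambda$. The gain of $wh^\top$ therefore exceeds $\nu_kn$ by a positive multiple of $n$. ∎

The solution constructed in this proof places values of order $n$ at positions where the data is zero.

## 7. Conclusion

We determined the global minimizers of L1-NMF on Bernoulli matrices of any fixed density below $1/2$. Their components are majority votes of an explicit number of rows or columns. One factor thus has bounded support in each component, while the other keeps a positive density. The non-binary solutions found in [1] are never optimal on these inputs, with probability tending to one, but they can beat all binary solutions once the zeros are sufficiently downweighted.

Two cases are left open. For $r\ge2$ and $m/n\to1$, we obtain the optimal value but not the exact form of the minimizers, since row and column components may then overlap. For $\lambda<1$, we do not know whether the analogue of Theorem 4.3 holds.
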